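\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On the Sharp Concentration of\\ Unweighted Subgraph Generated Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
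\begin{abstract}
An unweighted subgraph generated model is the union of independently sampled subgraphs of a set of $n$ nodes, each subgraph having at most $M$ nodes. Let $A$ be its adjacency matrix and $\Delta$ its maximum expected degree. Under assumptions on overlaps and degrees, Xu and Parise proved that $\norm{A-\EE A}_2=O(M^2\sqrt{\Delta\ln n})$ with high probability. We prove the bound $O(\sqrt{M\Delta}+M\sqrt{\ln n})$ for arbitrary subgraph probabilities, and show that neither term can be reduced in the worst case. We also find the leading term. When $\Delta/(M\ln n)\to\infty$, the norm equals $\rho+o(\sqrt{M\Delta})$ in probability, where $\rho$ is computed from the covariances of the links by Lehner's variational formula. For the weighted model, in contrast, the factor $\sqrt{\ln n}$ cannot be removed in general. The results give improved error bounds for centrality measures.
\end{abstract}}

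\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

A planner who wants to intervene in a large social or economic network rarely observes all of its links. Often the best available description is a random graph model, and decisions are based on the expected network. The resulting error in quantities such as node centralities is controlled by the spectral norm of the difference between the realized and the expected adjacency matrix. It is therefore useful to know how large this norm is.

For independent links the question is well understood. If $\Delta$ is the maximum expected degree, the norm is $O(\sqrt\Delta+\sqrt{\ln n})$ with high probability, and it is at most $(2+o(1))\sqrt\Delta$ when $\Delta\gg\ln n$ \cite{BvH,LvHY,BBK}. Relationships, however, often form in groups. The subgraph generated model (SUGM) of Chandrasekhar and Jackson \cite{CJ} accounts for this by sampling triangles, cliques and other small subgraphs and taking their union. In its original, \emph{unweighted} form, a link that is generated several times is recorded once. The entries of the adjacency matrix $A$ are then dependent, and they are nonlinear in the sampled variables.

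Xu and Parise \cite[Prop.~3.5]{XP} proved a concentration inequality for this model. Let $M$ be the largest subgraph size, and let $\Delta_w$ be the maximum expected degree when links are counted with multiplicity. If $\Delta_w\le\mu\Delta$ for a constant $\mu$ and $\mu\Delta>16\ln(2n/\epsilon)$, then for large $n$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:XP}
\norm{A-\EE A}_2\le 4M^2\sqrt{\mu\Delta\ln(2n/\epsilon)} .
\end{equation}
We ask whether the two assumptions are needed, what the correct order is, and what the leading constant is.

\subsection{Contributions}

Our first contribution is a bound that holds for every unweighted SUGM. For each $\delta\in(0,1]$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:intro}
\norm{A-\EE A}_2\le\rho+\delta\sqrt{(M-1)\Delta}+C_\delta M\sqrt{\ln(2n/\epsilon)}
\end{equation}
(Theorem~\ref{thm:upper}). Here $C_\delta$ depends on $\delta$ only, and $\rho\le2\sqrt{(M-1)\Delta}$ is an explicit function of the link covariances. Whenever the assumptions of \eqref{eq:XP} hold, \eqref{eq:intro} is smaller by a factor of order at least $M\sqrt{\ln(2n/\epsilon)}$. The order $\sqrt{M\Delta}+M\sqrt{\ln n}$ is attained by examples with any even $M\le\sqrt n$ and with $\Delta$ of any order between $M\sqrt{\ln n}$ and $n$ (Proposition~\ref{prop:optimal}).

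Our second contribution is a matching lower bound for each individual model. If $\Delta/(M\ln n)\to\infty$, the norm is $\rho+o(\sqrt{M\Delta})$ in probability. If moreover $M$ is bounded and the link probabilities are bounded away from one, its ratio to $\rho$ tends to one (Theorem~\ref{thm:exact}). We evaluate $\rho$ asymptotically for uniform models, and we apply \eqref{eq:intro} to centrality measures.

The closest earlier result is \eqref{eq:XP}. Logarithm-free bounds are known for the \emph{weighted} adjacency matrices of certain random hypergraphs \cite{LKC}, and \cite{MPT} finds the leading constant for sufficiently dense homogeneous ones. Those matrices are sums of independent matrices. General sums of this kind can be compared with a model from free probability \cite{BBvH,BCSvH,BrvH}, whose norm is given by Lehner's formula \cite{Lehner}. For graphs, the error terms of \cite{BrvH} require degrees much larger than $\ln^4n$. These results do not cover the nonlinear matrix $A$. A nonlinear comparison theorem is proved in \cite{BDM} for a different class, namely stationary fields with exponentially decaying dependence.

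On the technical side, we build on the method that Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{Fock} developed for Gaussian matrices. They split multiplication by the matrix into a creation and an annihilation part, commute the two, and control the error by the polynomial degree. Two obstacles arise here. Our operators satisfy no canonical commutation relation, and a single entry of $A$ can have arbitrarily large degree. The two main new steps, Lemmas~\ref{lem:relation} and~\ref{lem:dissipation}, deal with these obstacles in turn.

\subsection{Article Structure}

Section~2 defines the models. Section~3 states the main results and the lemmas behind them. Section~4 treats centrality measures, Section~5 works out the uniform model, and Section~6 lists open questions. Notation is collected in Appendix~A and all proofs are in Appendix~B.

\section{The Two Subgraph Generated Models}

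Fix $n\ge2$ nodes and a finite family $\cG$ of \emph{potential subgraphs}. Each $g\in\cG$ is a simple graph on at most $M$ of the nodes, where $M\ge2$, and it is generated with probability $p_g$, independently of the others. Repetitions in $\cG$ are allowed. In the notation of \cite{XP}, $g$ is a pair $(t,L)$ of a type and an ordered list of nodes, and $p_g=p(t,L)$.

\begin{itemize}
\item \textbf{Weighted model (wSUGM).} The entry $(A_w)_{ij}$ counts the generated subgraphs that contain the link $ij$. We write $\Delta_w=\norm{\EE A_w}_\infty$.
\item \textbf{Unweighted model (uSUGM).} The adjacency matrix has entries $A_{ij}=\min\{(A_w)_{ij},1\}$. We write $\Delta=\norm{\EE A}_\infty$ and assume $\Delta>0$.
\end{itemize}

All parameters, including $M$, may depend on $n$. Throughout,
\[
X:=A-\EE A,\qquad s:=\sqrt{(M-1)\Delta}.
\]

\section{Convergence Theory}

\subsection{The Weighted Model}

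The proof of \eqref{eq:XP} dominates a variance proxy of $A$ by that of $A_w$, and it yields a bound of the same order for both matrices. The next observation shows that a better bound has to distinguish them.

\begin{proposition}\label{prop:weighted}
There are wSUGMs generated by triangles, with $\Delta_w=\lfloor\sqrt n\rfloor\le2\Delta$, such that $\norm{A_w-\EE A_w}_2\ge\frac14\sqrt{\Delta_w\ln n}$ with probability tending to one.
\end{proposition}

\subsection{Setup: Covariances and a Poisson Interpolation}\label{sec:setup}

For a deterministic $n\times n$ matrix $Z$ let $\cS(Z):=\EE[XZX]$, and define
\begin{equation}\label{eq:rho}
\sigma:=\norm{\EE X^2}_2^{1/2},\qquad \rho:=\inf_{Z\succ0}\lambda_{\max}\big(Z^{-1}+\cS(Z)\big).
\end{equation}
The infimum is Lehner's formula \cite{Lehner} for the norm of the semicircular operator with covariance $\cS$. We use it only as a definition. Appendix~\ref{app:rho} shows that
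\begin{equation}\label{eq:sandwich}
\sigma\le\rho\le2\sigma\le2s .
\end{equation}

We may assume that $0<p_g<1$ for all $g$. Indeed, deleting from every potential subgraph the links that are present almost surely leaves $X$ unchanged, and the proofs of the two theorems use $M$ and $\Delta$ only as upper bounds.

Put $\nu_g=-\ln(1-p_g)$, and $\nu_S=\sum_{g\in S}\nu_g$ for $S\subseteq\cG$. For a pair of nodes $a=ij$, let $S_a$ be the set of potential subgraphs that contain the link $a$, with $S_{ii}=\emptyset$. A subscript $a$ stands for $S_a$, and $\nu_{ab}:=\nu_{S_a\cap S_b}$. In particular $\EE A_a=1-e^{-\nu_a}$.

For $\tau\in[2/3,1]$, let $\xi_g$ be independent Poisson variables with means $\tau\nu_g$. With $\xi_S=\sum_{g\in S}\xi_g$ and $0^0=1$, define
\begin{equation}\label{eq:interp}
z:=1-1/\tau\in[-\tfrac12,0],\qquad Y_S:=z^{\xi_S},\qquad X^\tau_{ij}:=e^{-\nu_{ij}}-Y_{ij}.
\end{equation}
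At $\tau=1$ the matrix $X^\tau$ has the law of $X$, and we identify the two. The construction is a continuous version of the classical device of replacing an OR by a random parity \cite{Razborov}, which corresponds to $\tau=1/2$. The Poisson generating function gives
\begin{equation}\label{eq:moments}
\EE Y_S=e^{-\nu_S},\qquad \EE Y_S^2=e^{-(2-1/\tau)\nu_S}\le e^{-\nu_S/2},\qquad
c^\tau_{ab}:=\EE[X^\tau_aX^\tau_b]=e^{-\nu_a-\nu_b}\big(e^{\nu_{ab}/\tau}-1\big).
\end{equation}
So $X^\tau$ is centered, and the last formula at $\tau=1$ makes $\rho$ explicit in the $p_g$. We write $\cS_\tau(Z)=\EE[X^\tau ZX^\tau]$.

We work with square integrable functions of $\xi$, with $L^2$ norm $\norm{\cdot}$ and inner product $\ip{\cdot}{\cdot}$. Let $D_gF(\xi)=F(\xi+1_g)-F(\xi)$ be the effect of adding one copy of $g$. The \emph{energy} of $F$ is measured by
\[
\cE_S(F):=\tau\sum_{g\in S}\nu_g\norm{D_gF}^2,\qquad \cE:=\cE_{\cG},\qquad \cD(F):=M\sqrt{\cE(F)} .
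\]
Let $P_S$ be the projection that averages over $(\xi_g)_{g\in S}$, and let $Q_S=I-P_S$. View $X^\tau_a$ as a multiplication operator, and set
\[
B_a:=X^\tau_aP_a,\qquad R_a:=Q_aX^\tau_aQ_a .
\]
These are the entries of operators $B$ and $R$ on $\RR^n$-valued functions, so that $(BF)_i=\sum_jB_{ij}F_j$. Since $P_aX^\tau_aP_a=0$,
\begin{equation}\label{eq:split}
X^\tau=B+B^*+R .
\end{equation}

\subsection{The Unweighted Model}

\begin{theorem}\label{thm:upper}
For every $\delta\in(0,1]$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. For every uSUGM and every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\norm{A-\EE A}_2\le\rho+\delta\sqrt{(M-1)\Delta}+C_\delta M\sqrt{\ln(2n/\epsilon)} .
\]
In particular, the norm is then at most $(2+\delta)\sqrt{(M-1)\Delta}+C_\delta M\sqrt{\ln(2n/\epsilon)}$.
\end{theorem}

\begin{theorem}\label{thm:exact}
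For every sequence of uSUGMs with $n\to\infty$ and $\Delta/(M\ln n)\to\infty$,
\[
\EE\big(\norm{A-\EE A}_2-\rho\big)^2=o(M\Delta).
\]
If in addition $M$ is bounded and $\max_{ij}\EE A_{ij}$ is bounded away from one, then $\norm{A-\EE A}_2/\rho\to1$ in probability.
\end{theorem}

The proofs rest on four lemmas. Write $\norm{Z}_*=\max\{\norm{Z}_1,\norm{Z}_\infty\}$. The first lemma says that on functions of small energy, $B^*ZB$ acts like $\cS_\tau(Z)$ and $R$ is negligible. Its constant does not depend on how often a link is generated, which is why no overlap assumption is needed.

\begin{lemma}\label{lem:relation}
Let $\tau\in[2/3,1]$, let $Z$ be any real $n\times n$ matrix, and let $F,G$ be $\RR^n$-valued functions of finite energy. Then
\begin{align*}
\big|\ip{BF}{ZBG}-\ip{F}{\cS_\tau(Z)G}\big|+\big|\ip{RF}{ZRG}\big|
\le C\norm{Z}_*\big(s\cD(F)\norm{G}+s\norm{F}\cD(G)+\cD(F)\cD(G)\big).
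\end{align*}
\end{lemma}

To use it we need a nearly optimal $Z$ in \eqref{eq:rho} with controlled row sums. We build one from the matrices
\begin{equation}\label{eq:Gamma}
\Gamma_0=I,\qquad\Gamma_{q+1}=\sum_{r=0}^q\cS(\Gamma_r)\Gamma_{q-r}.
\end{equation}

\begin{lemma}\label{lem:certificate}
We have $0\preceq\Gamma_q\preceq\rho^{2q}I$ for all $q$. For every $\delta\in(0,1]$ there are $K_\delta$ and $C_\delta$ such that the following holds. If $\eta\in[0,2s]$ and $\norm{\Gamma_q}_2\le\eta^{2q}$ for $1\le q\le K_\delta$, then some $Z\succ0$ satisfies
\[
\norm{Z}_*\le C_\delta/s,\qquad Z^{-1}+\cS(Z)\preceq(\eta+2\delta s)I .
\]
\end{lemma}

Together, these two lemmas bound the quadratic form of $X^\tau$.

\begin{lemma}\label{lem:form}
For every $\delta\in(0,1]$ there are $\tau_\delta\in[2/3,1)$ and $C_\delta$, depending only on $\delta$, such that for all $\tau\in[\tau_\delta,1]$ and all vector or matrix valued $F$ of finite energy,
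\[
|\ip{F}{X^\tau F}|\le(\rho+3\delta s)\norm{F}^2+C_\delta\norm{F}\,\cD(F).
\]
\end{lemma}

We want to apply this to $F=\exp(\theta X^\tau/2)$, for which we have no direct energy bound. The interpolation \eqref{eq:interp} is chosen so that none is needed.

\begin{lemma}\label{lem:dissipation}
Let $\Phi(\tau,\theta)=\EE\Tr\exp(\theta X^\tau)$ and $F=\exp(\theta X^\tau/2)$, where $\theta\in\RR$. Then
\[
\Phi=\norm{F}^2,\qquad \partial_\theta\Phi=\ip{F}{X^\tau F},\qquad\partial_\tau\Phi\le-\cE(F).
\]
\end{lemma}

If $\tau$ and $|\theta|$ increase together, the negative term in Lemma~\ref{lem:dissipation} absorbs the energy term in Lemma~\ref{lem:form}. This gives Theorem~\ref{thm:upper} (Appendix~\ref{app:upper}). For Theorem~\ref{thm:exact} we show that $\EE X^{2q}$ is close to $\Gamma_q$ for each fixed $q$, and then apply Lemma~\ref{lem:certificate} a second time (Appendix~\ref{app:exact}). Lower bounds for Gaussian matrices are also derived from a comparison with the free model in \cite{BCSvH}.

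\subsection{Optimality of the Bounds}

The following examples are obtained from block diagonal matrices of the kind used by Seginer \cite{Seginer}, by replacing each node with $M/2$ copies.

\begin{proposition}\label{prop:optimal}
Let $M\le\sqrt n$ be even and let $d$ be an integer with $\sqrt{\log_2n}\le d\le n/M$. There is a uSUGM with subgraph size $M$ and $\Delta=Md/4$ such that, with probability tending to one as $n\to\infty$,
\[
\norm{A-\EE A}_2\ge c\big(\sqrt{M\Delta}+M\sqrt{\ln n}\big).
\]
\end{proposition}

If $\Delta=o(M\ln n)$ in these examples, then $\norm{X}_2/s\to\infty$ while $\rho\le2s$. Hence the scale $M\ln n$ in Theorem~\ref{thm:exact} cannot be lowered.

\section{Application to Graph Centrality Measures}

As in \cite{XP}, consider the normalized matrix $\bar A=A/\Delta$ and three centrality measures. Degree centrality is $c^d(\bar A)=\bar A\mathbf1$. Eigenvector centrality is $c^e(\bar A)=\sqrt n\,v_1$, where $v_1$ is a nonnegative unit eigenvector for the largest eigenvalue. Katz centrality is $c^k_\alpha(\bar A)=(I-\alpha\bar A)^{-1}\mathbf1$, where $\alpha>0$.

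\begin{corollary}\label{cor:centrality}
Consider any uSUGM, let $\gamma>0$, and put
\[
\phi=3\sqrt{M/\Delta}+C_1M\sqrt{\ln(2n/\epsilon)}\,/\Delta,
\]
where $C_1$ is the constant of Theorem~\ref{thm:upper} for $\delta=1$. With probability at least $1-\epsilon$, the average error $\frac1n\norm{c(\bar A)-c(\EE\bar A)}_1$ is at most
\begin{enumerate}
\item $\phi$ for degree centrality;
\item $2^{3/2}\phi/\gamma$ for eigenvector centrality, if $\lambda_1(\EE\bar A)-\lambda_2(\EE\bar A)\ge\gamma$;
\item $2\alpha\phi/\gamma^2$ for Katz centrality, if $1-\alpha\lambda_1(\EE\bar A)\ge\gamma\ge2\alpha\phi$.
\end{enumerate}
\end{corollary}

For fixed $\epsilon$, $\alpha$ and $\gamma$, these errors vanish as soon as $\Delta/(M\sqrt{\ln n})\to\infty$. The corresponding result in \cite{XP} assumes that the nonzero probabilities of each type have a common polynomial order, in a range that forces $\Delta$ to grow polynomially.

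\section{The Uniform Model}

Call a uSUGM \emph{uniform} if its set of types is fixed and $p(t,L)$ does not depend on $L$. Put
\[
\pi=\EE A_{12},\qquad\alpha=(n-1)\pi(1-\pi),\qquad\beta=(n-1)(n-2)\Cov(A_{12},A_{13}).
\]

\begin{corollary}\label{cor:uniform}
Consider uniform uSUGMs with $n\pi/\ln n\to\infty$ and $\pi$ bounded away from one. Then $\norm{A-\EE A}_2/\rho_0\to1$ in probability, where
\[
\rho_0=\begin{cases}2\sqrt\alpha&\text{if }\beta\le\alpha,\\ \sqrt\beta+\alpha/\sqrt\beta&\text{if }\beta>\alpha.\end{cases}
\]
\end{corollary}

By \eqref{eq:moments}, $\beta/\alpha=(n-2)(e^{\nu_{12,13}}-1)/(e^\nu-1)$ with $\nu=-\ln(1-\pi)$. We give two examples, both under the assumptions of the corollary.

\begin{itemize}
\item \textbf{Links and triangles.} Here $\nu_{12,13}\le\nu/(n-2)$, so $\beta\le\alpha$ by convexity. The norm is asymptotic to $2\sqrt{n\pi(1-\pi)}$, as for independent links. This covers the unweighted uniform model simulated in \cite{XP}.
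\item \textbf{Cliques of size $m\ge4$.} Here $\nu_{12,13}=(m-2)\nu/(n-2)$, so $\beta/\alpha\sim(m-2)\nu/(e^\nu-1)$. For fixed $\pi$, the leading term exceeds that of independent links exactly when $(m-2)\nu>e^\nu-1$. If $\pi\to0$, then $\norm{X}_2/\sqrt\Delta\to\sqrt{m-2}+1/\sqrt{m-2}$. This last constant was found in \cite{MPT} for weighted hypergraph matrices with degrees much larger than $n^{m-2}\ln^4n$.
\end{itemize}

\section{Discussion and Future Work}

We have bounded the spectral error of every unweighted SUGM at the optimal worst-case order, and determined it up to $o(\sqrt{M\Delta})$ when $\Delta\gg M\ln n$. The constant $C_\delta$ given by our proof grows very quickly as $\delta\to0$, and we have not optimized it. We do not know whether the term $\delta\sqrt{(M-1)\Delta}$ in Theorem~\ref{thm:upper} can be dropped. That would matter when $\rho\ll\sqrt{M\Delta}$, for instance when most links are nearly certain.

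\appendices
\section{Notation}

The letters $C,c$ denote positive universal constants, and $C_\delta$ denotes a constant depending only on $\delta$. Their values may change from line to line. For matrices, $\norm{\cdot}_1,\norm{\cdot}_2,\norm{\cdot}_\infty$ are the induced norms, and $[V,V']=VV'-V'V$. The norm $\norm{\cdot}_*$ is submultiplicative and dominates $\norm{\cdot}_2$. For functions of $\xi$ we set $\ip FG=\EE\Tr F^\top G$, and $\norm{\cdot}$ also denotes the operator norm on $L^2$.

We use two standard facts about Poisson variables \cite{LP}. The first is the identity
\begin{equation}\label{eq:mecke}
\EE[\xi_gf(\xi)]=\tau\nu_g\,\EE f(\xi+1_g).
\end{equation}
The second is that products of Charlier polynomials, indexed by their degrees $(k_g)_{g\in\cG}$, form an orthonormal basis of $L^2$. In this basis the form $\cE_S$ is diagonal with eigenvalues $\sum_{g\in S}k_g$, and $P_S$ is the projection onto its kernel. Consequently
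\begin{equation}\label{eq:poincare}
\norm{Q_Sf}^2\le\cE_S(f),
\end{equation}
and no projection $P_{S'}$ or $Q_{S'}$ increases $\cE_S$.

\section{Omitted Proofs}

\subsection{Proof of \eqref{eq:sandwich} and Lemma \ref{lem:certificate}}\label{app:rho}

\emph{Covariance bounds.} Define $w_{ab}=\nu_{ab}/(1+\nu_a)\le1$. A node has at most $M-1$ neighbors in any potential subgraph, and $x/(1+x)\le1-e^{-x}$. Hence for all $i,j,k$,
\begin{equation}\label{eq:w}
\sum_lw_{ij,kl}\le(M-1)\,\EE A_{ij}.
\end{equation}
By \eqref{eq:moments} and $\nu_{ab}\le\min\{\nu_a,\nu_b\}$,
\[
0\le c^1_{ab}\le\nu_{ab}e^{-\nu_a}\le w_{ab},\qquad
0\le c^\tau_{ab}-c^1_{ab}\le(1/\tau-1)\nu_{ab}e^{-\nu_a/2}\le3(1-\tau)w_{ab}.
\]
We have $\cS_\tau(Z)_{jl}=\sum_{i,k}Z_{ik}c^\tau_{ij,kl}$ and $\cS_\tau(Z)^\top=\cS_\tau(Z^\top)$. Summing absolute values over $l$, then $k$, then $i$, and using \eqref{eq:w}, we get
\begin{equation}\label{eq:Sbound}
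\norm{\cS(Z)}_*\le s^2\norm{Z}_*,\qquad\norm{\cS_\tau(Z)-\cS(Z)}_*\le3(1-\tau)s^2\norm{Z}_* .
\end{equation}
In particular $\sigma\le s$. Taking multiples of $I$ in \eqref{eq:rho} gives $\rho\le2\sigma$.

\emph{The free model.} We recall the standard construction \cite{Lehner,Fock}. Expanding $X$ in an orthonormal basis of the span of its entries gives symmetric matrices $E_r$ with $\cS(Z)=\sum_rE_rZE_r$. Consider the Hilbert space with an orthonormal basis indexed by finite strings of the letters $r$, and let $l_r$ prepend the letter $r$. Put $\mathsf L=\sum_rE_r\otimes l_r$ and $\mathsf X=\mathsf L+\mathsf L^*$. Identify $Z$ with $Z\otimes I$, and $u\in\RR^n$ with its tensor product with the empty string. Then
\begin{equation}\label{eq:free}
\mathsf L^*Z\mathsf L=\cS(Z),\qquad\mathsf L^*u=0 .
\end{equation}
Expand $\mathsf X^{2q}$ and compress it to $\RR^n$. A product survives only if it is a balanced string of brackets, with $\mathsf L^*$ opening and $\mathsf L$ closing. Splitting at the bracket that matches the first one gives the recursion \eqref{eq:Gamma}. Thus
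\begin{equation}\label{eq:freemoment}
\ip{u'}{\mathsf X^{2q}u}=\ip{u'}{\Gamma_qu}\qquad(u,u'\in\RR^n).
\end{equation}
For $Z\succ0$ we have $\pm\mathsf X\preceq Z^{-1}+\mathsf L^*Z\mathsf L$, so $\norm{\mathsf X}\le\rho$. Therefore $0\preceq\Gamma_q\preceq\rho^{2q}I$. The case $q=1$ gives $\sigma\le\rho$, which completes \eqref{eq:sandwich}.

\emph{Construction of $Z$.} Dividing $X$ by $s$, we may take $s=1$. Let $y=\eta+\delta$ and $Z=\sum_{q=0}^Ky^{-2q-1}\Gamma_q$, so that $Z\succeq I/y$. By \eqref{eq:Gamma} and \eqref{eq:Sbound}, $\norm{\Gamma_q}_*$ is at most the $q$th Catalan number. Hence $\norm{Z}_*\le(K+1)4^K\delta^{-2K-1}$. The recursion also gives
\[
\cS(Z)Z=yZ-I+N,\qquad N=\sum_{r,r'\le K,\ r+r'\ge K}y^{-2(r+r'+1)}\cS(\Gamma_r)\Gamma_{r'} .
\]
The map $\cS$ preserves the semidefinite order and $\cS(I)\preceq I$, so $\norm{\cS(\Gamma_r)}_2\le\eta^{2r}$ for $r\le K$. Since $\eta/y\le(1+\delta/2)^{-1}$,
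\[
\norm{Z^{-1}+\cS(Z)-yI}_2=\norm{NZ^{-1}}_2\le(K+1)^2\delta^{-1}(1+\delta/2)^{-2K}.
\]
Choose $K=K_\delta$ so that the right side is at most $\delta$. \qed

\subsection{Proof of Lemma \ref{lem:relation}}

For $S\subseteq\cG$, consider the list of five contractions
\[
\cV_S=\big(e^{-\nu_S}I,\ Y_S,\ Y_SP_S,\ P_SY_S,\ P_SY_SP_S\big).
\]
It is closed under adjoints. If $S$ is a disjoint union of two sets, each member is the product of the corresponding members for the two sets. Operators attached to disjoint sets commute.

\begin{lemma}\label{lem:block}
Let $V,V'\in\cV_S$ and $v=\Var Y_S$. Then $v\le1$, $(1+\nu_S)v\le3\nu_S$, and
\begin{gather}
(1+\nu_S)\norm{Vf}^2\le C\big(\norm{f}^2+\cE_S(f)\big),\label{eq:hardy}\\
\norm{[V,V']}\le9\sqrt v,\qquad\norm{P_S[V,V']P_S}\le2v.\label{eq:comm}
\end{gather}
\end{lemma}

\begin{proof}
We drop the subscript $S$ from $Y,P,Q,\nu$. We have $|Y|\le1$, and \eqref{eq:moments} gives $v\le\frac32\nu e^{-\nu/2}$. The two bounds on $v$ follow.

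Every member of $\cV_S$ other than $Y$ has squared norm at most $e^{-\nu/2}$, which gives \eqref{eq:hardy} for those members. For $V=Y$, write $f(\xi)=f(\xi+1_g)-D_gf(\xi)$, multiply the square by $\tau\nu_gY^2$, and sum over $g\in S$. By \eqref{eq:mecke},
\[
\tau\nu\norm{Yf}^2\le2\cE_S(f)+2\,\EE\big[\xi_Sz^{2(\xi_S-1)}f^2;\ \xi_S\ge1\big]\le2\cE_S(f)+2\norm{f}^2,
\]
because $k4^{1-k}\le1$ for integers $k\ge1$. This proves \eqref{eq:hardy}.

By independence, $\norm{QYP}=\sqrt v$. So $[Y,P]=QYP-PYQ$ has norm $\sqrt v$. Each nonscalar member of $\cV_S$ is a product of at most three factors $Y$ or $P$, and the product rule for commutators gives the first part of \eqref{eq:comm}. Next, $PVP$ and $PV'P$ are multiples of $P$, so $P[V,V']P=PVQV'P-PV'QVP$. For every member of $\cV_S$ we have $\norm{QVP},\norm{PVQ}\le\sqrt v$. This gives the second part.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:relation}}]
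Let $U$ be either $B$ or $R$. Put $\kappa_{ab}=\ip{U_a1}{U_b1}$, which equals $c^\tau_{ab}$ for $U=B$ and $0$ for $U=R$. Since $e^{-\nu_a}P_a=P_aY_aP_a$,
\begin{equation}\label{eq:expand}
B_a=P_aY_aP_a-Y_aP_a,\qquad R_a=e^{-\nu_a}I-Y_a+Y_aP_a+P_aY_a-2P_aY_aP_a .
\end{equation}
In both cases $U_a^*=U_a^*Q_a$ and $\norm{U_a}\le2$. By \eqref{eq:poincare}, $\norm{U_a^*f}^2\le4\cE_a(f)$.

\emph{Step 1: one pair of links.} For a scalar function $f$ define
\[
\cA_{ab}(f)=\cE_b(f)+w_{ab}\cE_a(f),\qquad\cB_{ab}(f)=\cA_{ab}(f)+w_{ab}\norm{f}^2 .
\]
We claim that for all $a,b$, including $a=b$,
\begin{equation}\label{eq:pair}
\big|\ip{U_af}{U_bh}-\kappa_{ab}\ip fh\big|\le C\sqrt{\cA_{ab}(f)\cB_{ba}(h)}+C\sqrt{\cB_{ab}(f)\cA_{ba}(h)} .
\end{equation}
Let $\Theta=[U_a^*,U_b]-\kappa_{ab}I$. The expression inside the absolute value equals $\ip{U_b^*f}{U_a^*h}+\ip f{\Theta h}$. The first summand is at most $4\sqrt{\cE_b(f)\cE_a(h)}$ in absolute value, as required.

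For the second summand, put $O=S_a\cap S_b$, $W=S_a\cup S_b$ and $v=\Var Y_O$. Insert \eqref{eq:expand} and factor each operator over $O$ and its complement. This writes $\Theta$ as a linear combination, with boundedly many bounded coefficients, of products $VNV'$ such that
\begin{itemize}
\item $V\in\cV_{S_a\setminus O}$ and $V'\in\cV_{S_b\setminus O}$;
\item $N$ acts only on the variables in $O$, with $\norm N\le9\sqrt v$ and $\norm{P_ONP_O}\le2v$.
\end{itemize}
For the commutator terms this follows from \eqref{eq:comm}. The scalar term has this form with $N=vI$, since $c^\tau_{ab}=e^{-(\nu_a-\nu_O)}\,v\,e^{-(\nu_b-\nu_O)}$.

Moreover $P_W\Theta P_W=0$, because $U_a^*P_W=0$ and $P_WU_a^*U_bP_W=\kappa_{ab}P_W$. Using $P_O=P_W+P_OQ_W$, we obtain
\begin{equation}\label{eq:four}
\ip f{\Theta h}=\ip{Q_Of}{\Theta h}+\ip{P_Of}{\Theta Q_Oh}+\ip{P_OQ_Wf}{\Theta P_Oh}+\ip{P_Wf}{\Theta P_OQ_Wh}.
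\end{equation}
Since $1+\nu_a\le(1+\nu_O)(1+\nu_a-\nu_O)$, inequality \eqref{eq:hardy} gives, for any $f'$ and $h'$,
\begin{equation}\label{eq:outer}
\norm{V^*f'}^2\le C\frac{1+\nu_O}{1+\nu_a}\big(\norm{f'}^2+\cE_a(f')\big),\qquad
\norm{V'h'}^2\le C\frac{1+\nu_O}{1+\nu_b}\big(\norm{h'}^2+\cE_b(h')\big).
\end{equation}
Recall also that $(1+\nu_O)v\le3\nu_{ab}$.

In the first term of \eqref{eq:four}, use $\norm{V^*Q_Of}^2\le\cE_O(f)\le\cE_b(f)$, the bound $\norm N\le9\sqrt v$, and the second part of \eqref{eq:outer}. The term is at most
\[
C\sqrt{\cE_b(f)}\,\sqrt{w_{ba}\big(\norm h^2+\cE_b(h)\big)}\le C\sqrt{\cA_{ab}(f)\cB_{ba}(h)}
\]
in absolute value. In the third term both functions lie in the range of $P_O$, so $N$ may be replaced by $P_ONP_O$. Use both parts of \eqref{eq:outer} and $\norm{Q_Wf}^2\le\cE_a(f)+\cE_b(f)$. The term is at most
\[
C\sqrt{w_{ab}\big(\cE_a(f)+\cE_b(f)\big)}\,\sqrt{w_{ba}\big(\norm h^2+\cE_b(h)\big)}\le C\sqrt{\cA_{ab}(f)\cB_{ba}(h)}
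\]
in absolute value. The second and fourth terms are bounded in the same two ways with $(a,f)$ and $(b,h)$ exchanged, since projections increase neither norms nor energies. This proves \eqref{eq:pair}.

\emph{Step 2: summation.} We have $\ip{UF}{ZUG}=\sum_{i,j,k,l}Z_{ik}\ip{U_{ij}F_j}{U_{kl}G_l}$. Each potential subgraph has at most $M$ nodes, so $\sum_{k,l}\cE_{kl}\le M^2\cE$ and $\sum_i\cE_{ij}\le M\cE$. Together with \eqref{eq:w}, this gives
\begin{align*}
\sum_{i,j,k,l}|Z_{ik}|\,\cE_{kl}(F_j)&\le\norm Z_*\sum_{k,l}\cE_{kl}(F)\le\norm Z_*\cD(F)^2,\\
\sum_{i,j,k,l}|Z_{ik}|\,w_{ij,kl}\,\cE_{ij}(F_j)&\le\norm Z_*M\sum_{i,j}\cE_{ij}(F_j)\le\norm Z_*\cD(F)^2,\\
\sum_{i,j,k,l}|Z_{ik}|\,w_{ij,kl}\,\norm{F_j}^2&\le\norm Z_*s^2\norm F^2 .
\end{align*}
Thus, with weights $|Z_{ik}|$, the quantities $\cA_{ij,kl}(F_j)$ sum to at most $2\norm Z_*\cD(F)^2$, and the quantities $\cB_{ij,kl}(F_j)$ sum to at most $\norm Z_*(2\cD(F)^2+s^2\norm F^2)$. The analogous bounds hold for $\cA_{kl,ij}(G_l)$ and $\cB_{kl,ij}(G_l)$. Now sum \eqref{eq:pair} with these weights and apply the Cauchy--Schwarz inequality.
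\end{proof}

\subsection{Proof of Lemma \ref{lem:form}}

\begin{proof}
The matrix case follows from the vector case by summing over columns and using Cauchy--Schwarz. So let $F$ be vector valued with $\norm F=1$, and put $x=\cD(F)$. By \eqref{eq:split}, $\ip F{X^\tau F}=2\ip F{BF}+\ip F{RF}$. Lemma~\ref{lem:relation} with $Z=I$ gives
\[
\norm{RF}\le C\sqrt{sx+x^2}\le\delta s/2+C_\delta x .
\]
If $x\ge s$, the same lemma and \eqref{eq:Sbound} give $\norm{BF}\le Cx$, and we are done. If $x<s$, take $Z$ from Lemma~\ref{lem:certificate} with $\eta=\rho$. By Lemma~\ref{lem:relation} and \eqref{eq:Sbound},
\[
2|\ip F{BF}|\le\ip F{Z^{-1}F}+\ip{BF}{ZBF}\le\rho+2\delta s+3(1-\tau)s^2\norm Z_*+C\norm Z_*sx .
\]
Since $s\norm Z_*\le C_\delta$, the last term is at most $C_\delta x$. The term before it is at most $\delta s/2$ once $1-\tau$ is smaller than a positive number depending only on $\delta$.
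\end{proof}

\subsection{Proof of Lemma \ref{lem:dissipation}}

\begin{proof}
The entries of $X^\tau(\xi)$ and their $\tau$-derivatives are bounded uniformly in $\xi$. Hence $\Phi$ is continuously differentiable, and its Poisson series can be differentiated term by term. The two identities follow at once.

If $g\in S_a$ and $\xi_g\ge1$, then $X^\tau_a(\xi)-X^\tau_a(\xi-1_g)=z^{\xi_a-1}/\tau$. Also $\partial_\tau X^\tau_a=-\xi_az^{\xi_a-1}/\tau^2$, read as zero when $\xi_a=0$. Therefore
\begin{equation}\label{eq:flow}
\partial_\tau X^\tau(\xi)=-\frac1\tau\sum_g\xi_g\big(X^\tau(\xi)-X^\tau(\xi-1_g)\big).
\end{equation}
Write $H=\theta X^\tau(\xi)$ and $H_g=\theta X^\tau(\xi+1_g)$. Differentiating the Poisson weights contributes $\sum_g\nu_g\EE\Tr(e^{H_g}-e^H)$ to $\partial_\tau\Phi$. By \eqref{eq:flow} and \eqref{eq:mecke}, differentiating the matrix contributes $-\sum_g\nu_g\EE\Tr[(H_g-H)e^{H_g}]$. So
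\[
\partial_\tau\Phi=-\sum_g\nu_g\,\EE\Tr\big[(H_g-H)e^{H_g}-e^{H_g}+e^H\big].
\]
For real $x,y$ we have $(x-y)e^x-e^x+e^y\ge(e^{x/2}-e^{y/2})^2$. Indeed, after division by $e^x$ this reads $e^u\ge1+u$ with $u=(y-x)/2$. As in Klein's inequality, apply it to each eigenvalue $x$ of $H_g$ and each eigenvalue $y$ of $H$, weight by the squared inner product of the two eigenvectors, and sum. The trace above is then at least $\Tr(e^{H_g/2}-e^{H/2})^2$. Hence $\partial_\tau\Phi\le-\cE(F)/\tau\le-\cE(F)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
Fix $\theta\in\RR$ and put $\gamma=\rho+3\delta s$. For $r\in[0,1]$ let
\[
\psi(r)=\ln\Phi\big(\tau_\delta+r(1-\tau_\delta),\,r\theta\big),
\]
so that $\psi(0)=\ln n$. Let $F$ be the function of Lemma~\ref{lem:dissipation} at this point of the path, and let $y=\sqrt{\cE(F)}/\norm F$. Lemmas~\ref{lem:form} and~\ref{lem:dissipation} give
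\[
\psi'(r)\le|\theta|(\gamma+C_\delta My)-(1-\tau_\delta)y^2\le|\theta|\gamma+C'M^2\theta^2,\qquad C':=\frac{C_\delta^2}{4(1-\tau_\delta)} .
\]
Integrating, $\EE\Tr e^{\theta X}\le n\exp(|\theta|\gamma+C'M^2\theta^2)$. For $x>0$ take $\theta=x/(2C'M^2)$. Markov's inequality yields
\[
\Pr\big[\norm X_2\ge\gamma+x\big]\le e^{-\theta(\gamma+x)}\,\EE\Tr\big(e^{\theta X}+e^{-\theta X}\big)\le2n\exp\Big(-\frac{x^2}{4C'M^2}\Big).
\]
Set $x=2M\sqrt{C'\ln(2n/\epsilon)}$ and replace $\delta$ by $\delta/3$. The last assertion follows from \eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\begin{proof}
Take $\tau=1$, so that $Y_a$ is the indicator of $\{\xi_a=0\}$. Divide $X,B,R,\mathsf L,\rho$ by $s$, and rescale $\cS$ and $\Gamma_q$ accordingly. Put $h=M/s$ and $\Lambda=\norm X_2$. The assumption says that $h^2\ln n\to0$. By Theorem~\ref{thm:upper}, every fixed moment of $\Lambda$ is bounded and $\EE\Lambda\le\rho+o(1)$. It remains to prove that $\Var\Lambda\to0$ and $\rho\le\EE\Lambda+o(1)$.

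\emph{Step 1: the variance.} Let $u=u(\xi)$ be a unit vector with $|u^\top Xu|=\Lambda$. Suppose that adding or deleting one copy of a subgraph changes the entries in a set $J$ of ordered pairs. Then $|J|\le M^2$, so $\Lambda$ decreases by at most $h(\sum_{ij\in J}u_i^2u_j^2)^{1/2}$. A deletion changes only links with $\xi_{ij}=1$, and an addition changes only links with $\xi_{ij}=0$. Using \eqref{eq:mecke} in the first line,
\begin{align*}
\sum_g\nu_g\EE(D_g\Lambda)_+^2&=\EE\sum_g\xi_g\big(\Lambda(\xi)-\Lambda(\xi-1_g)\big)_+^2\le h^2\,\EE\sum_{i,j}u_i^2u_j^2=h^2,\\
\sum_g\nu_g\EE(D_g\Lambda)_-^2&\le h^2\,\EE\sum_{i,j}u_i^2u_j^2\nu_{ij}Y_{ij}\le h^2\,\EE\max_a\nu_aY_a\le h^2(1+2\ln n).
\end{align*}
The last step uses $\Pr[\max_a\nu_aY_a>x]\le n^2e^{-x}$. By \eqref{eq:poincare}, $\Var\Lambda\to0$.

\emph{Step 2: polynomials of low degree.} Let $\Pi$ be the projection onto $\RR^n$-valued polynomials in $\xi$ of degree at most $1/h$. For $F$ in its range, $\cD(F)/s\le\sqrt h\,\norm F$. Hence Lemma~\ref{lem:relation} gives, for large $n$,
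\begin{equation}\label{eq:low}
\norm{\Pi(B^*ZB-\cS(Z))\Pi}\le C\sqrt h\,\norm Z_*,\qquad\norm{R\Pi}=o(1),\qquad\norm{B\Pi}\le2 .
\end{equation}
The range of $\Pi$ is invariant under deterministic matrices and under each $D_g$. It is also invariant under $B^*$, because $B_a^*$ multiplies by a function of the variables in $S_a$ and then averages over them.

We next bound the energy of $BF$. If $g\notin S_a$, then $D_g$ commutes with $B_a$. If $g\in S_a$, then $D_gB_a=Y_aP_a/s$. So
\[
(D_gBF)_i=(BD_gF)_i+\frac1s\sum_{j:\,g\in S_{ij}}Y_{ij}P_{ij}F_j-\sum_{j:\,g\in S_{ij}}B_{ij}D_gF_j .
\]
Each sum has at most $M-1$ terms. We have $\norm{B_a}\le1/s$ and $\nu_a\norm{Y_aP_a}^2=\nu_ae^{-\nu_a}\le\EE A_a$. For $F$ in the range of $\Pi$, the triangle and Cauchy--Schwarz inequalities therefore give
\begin{equation}\label{eq:growth}
\sqrt{\cE(BF)}\le2\sqrt{\cE(F)}+\norm F+h\sqrt{\cE(F)} .
\end{equation}

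\emph{Step 3: the moments.} Put $\hat B=\Pi B$. A \emph{word} is an expression
\[
H=Z_0\hat BZ_1\hat B\cdots\hat BZ_ku,
\]
where $k\ge0$ is fixed, $u$ is a deterministic unit vector, and the $Z_i$ are deterministic with $\norm{Z_i}_*=O(1)$. Both $u$ and the $Z_i$ may depend on $n$. Let $\tilde H$ be the same expression with $\mathsf L$ in place of $\hat B$.

Every word lies in the range of $\Pi$, and has bounded norm and energy by \eqref{eq:low} and \eqref{eq:growth}. Hence $\norm{(I-\Pi)BH}^2\le h\,\cE(BH)=o(1)$. If $k=0$, then $B^*H=0$. If $k\ge1$, write $H=Z_0\hat BH'$. Since $\norm{\Pi B^*}\le2$,
\[
B^*H=\Pi B^*Z_0\Pi BH'=\Pi B^*Z_0BH'+o(1)=\cS(Z_0)H'+o(1)
\]
in $L^2$. By \eqref{eq:split} and \eqref{eq:low},
\begin{equation}\label{eq:rule}
XH=\hat BH+\cS(Z_0)H'+o(1),
\end{equation}
where the second term is absent if $k=0$. Both terms are again words, by \eqref{eq:Sbound}. By \eqref{eq:free}, $\mathsf X\tilde H$ obeys the same rule with no error.

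We claim that for every fixed $r$, every word $H$ and all deterministic unit vectors $u'$,
\[
\ip{X^ru'}H=\ip{\mathsf X^ru'}{\tilde H}+o(1),
\]
where $X^r$ now denotes the $r$th power. For $r=0$, both inner products equal $\ip{u'}{Z_0u}$ if $k=0$, and both vanish if $k\ge1$. The step from $r$ to $r+1$ follows from $\ip{X^{r+1}u'}H=\ip{X^ru'}{XH}$, from \eqref{eq:rule}, and from $\norm{X^ru'}^2\le\EE\Lambda^{2r}=O(1)$. Now take $H=u$ and use \eqref{eq:freemoment}. As the sequences $u,u'$ are arbitrary, $\norm{\EE X^{2q}-\Gamma_q}_2\to0$ for every fixed $q$.

\emph{Step 4: conclusion.} By Steps 1 and 3 and the boundedness of the moments of $\Lambda$,
\[
\norm{\Gamma_q}_2\le\EE\Lambda^{2q}+o(1)=(\EE\Lambda)^{2q}+o(1).
\]
Also $\norm{\Gamma_q}_2\le\rho^{2q}\le4^q$. Fix $\delta\in(0,1]$. For large $n$, the hypothesis of Lemma~\ref{lem:certificate} thus holds with $\eta=\min\{2,\EE\Lambda+\delta\}$, and the lemma gives $\rho\le\EE\Lambda+3\delta$. Since $\delta$ is arbitrary, the first assertion follows.

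For the second, return to the original scale. If all link probabilities are at most $1-c_0$, then $\rho^2\ge\sigma^2\ge\max_j\sum_i\Var A_{ij}\ge c_0\Delta$. For bounded $M$, the error $o(M\Delta)$ is therefore $o(\rho^2)$.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:weighted} and \ref{prop:optimal}}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:weighted}}]
Let $d=\lfloor\sqrt n\rfloor$ and form $\lfloor n/(d+2)\rfloor$ disjoint groups of $d+2$ nodes. In each group fix one link, and generate each of the $d$ triangles of the group through that link with probability $1/2$. Then $\Delta_w=d$ and $\Delta\ge d/2$. The weights of the fixed links are independent $\mathrm{Bin}(d,1/2)$ variables. By Stirling's formula, each exceeds its mean by at least $\frac14\sqrt{d\ln n}$ with probability $n^{-1/8+o(1)}$. There are $(1+o(1))\sqrt n$ of them, so at least one does with probability tending to one. The spectral norm dominates every entry.
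\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:optimal}}]
Put $k=M/2$, and let $n_0$ be the largest multiple of $d+1$ not exceeding $n/k$. Since $d+1\le n/k$, we have $n_0\ge n/M\ge\sqrt n$. Split $n_0$ auxiliary nodes into blocks of size $d+1$, and link each pair within a block independently with probability $1/2$. Let $X_0$ be the centered adjacency matrix of this graph.

Replace each auxiliary node by $k$ nodes and each link by a copy of $K_{k,k}$, leaving any remaining nodes isolated. This is a uSUGM with $\Delta=Md/4$. Apart from zero rows and columns, $X=X_0\otimes\mathbf1\mathbf1^\top$, so $\norm X_2=k\norm{X_0}_2$. Every column of $X_0$ has length $\sqrt d/2$, and therefore $\norm X_2\ge\frac12\sqrt{M\Delta}$.

Let $r=\lfloor\sqrt{\log_2n_0}\rfloor\le d$. The blocks contain at least $n_0/(2r)$ disjoint sets of $r$ nodes. Independently, each is a clique with probability at least $n_0^{-1/2}$. So with probability at least $1-\exp(-\sqrt{n_0}/(2r))$, one of them is a clique. On that event $\norm X_2\ge k(r-1)/2\ge cM\sqrt{\ln n}$ for large $n$.
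\end{proof}

\subsection{Proofs of Corollaries \ref{cor:centrality} and \ref{cor:uniform}}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:centrality}}]
By Theorem~\ref{thm:upper}, $\norm{\bar A-\EE\bar A}_2\le\phi$ with probability at least $1-\epsilon$. The rest is the perturbation argument of \cite{XP}. The inequality $\norm x_1\le\sqrt n\norm x_2$ gives the first claim.

The second claim follows in the same way from \cite[Cor.~1]{YWS}. That result states that if $v,\hat v$ are top unit eigenvectors of symmetric matrices $H,\hat H$ with $v^\top\hat v\ge0$, then $\norm{v-\hat v}_2\le2^{3/2}\norm{H-\hat H}_2/(\lambda_1(H)-\lambda_2(H))$.

For the third, $I-\alpha\EE\bar A\succeq\gamma I$ and $I-\alpha\bar A\succeq\gamma I/2$. By the resolvent identity, their inverses differ by at most $2\alpha\phi/\gamma^2$ in spectral norm.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:uniform}}]
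By Theorem~\ref{thm:exact} it suffices to show that $\rho/\rho_0\to1$. The objective in \eqref{eq:rho} is convex in $Z$ and invariant under permutations of the nodes. We may therefore restrict to $Z=x(I-J)+yJ$, where $J=\mathbf1\mathbf1^\top/n$ and $x,y>0$. Then
\[
Z^{-1}+\cS(Z)=x^{-1}(I-J)+x\,\cS(I-J)+\big(y^{-1}J+y\,\cS(J)\big).
\]
We have $\cS(J)\succeq0$ and $\norm{\cS(J)}_2\le\max_j\frac1n\sum_{i,k,l}w_{ij,kl}\le M^2\Delta/n$. So the last bracket is positive semidefinite, and its norm is $O(\sqrt{\Delta/n})$ for $y=\sqrt{n/\Delta}$.

The matrix $\cS(I)$ has eigenvalue $\alpha+\beta$ on $\mathbf1$ and $\alpha-\beta/(n-1)$ on $\mathbf1^\perp$. Here $\alpha$ is of order $\Delta$ and $0\le\beta\le s^2$. The corresponding eigenvalues of $\cS(I-J)$ are thus $(1+o(1))(\alpha+\beta)$ and $(1+o(1))\alpha$. Consequently
\[
\rho=(1+o(1))\inf_{x>0}\max\{x^{-1}+\alpha x,\ (\alpha+\beta)x\}.
\]
The infimum is attained at $x=\max\{\alpha,\beta\}^{-1/2}$ and equals $\rho_0$.
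\end{proof}

\begin{thebibliography}{99}

\bibitem{XP} X.~Xu and F.~Parise, ``On the asymptotic convergence of subgraph generated models,'' arXiv:2408.04541, 2024.

\bibitem{CJ} A.~G. Chandrasekhar and M.~O. Jackson, ``A network formation model based on subgraphs,'' arXiv:1611.07658, 2016.

\bibitem{BvH} A.~S. Bandeira and R.~van Handel, ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries,'' \emph{Ann. Probab.}, vol.~44, 2016.

\bibitem{LvHY} R.~Lata{\l}a, R.~van Handel, and P.~Youssef, ``The dimension-free structure of nonhomogeneous random matrices,'' \emph{Invent. Math.}, vol.~214, 2018.

\bibitem{BBK} F.~Benaych-Georges, C.~Bordenave, and A.~Knowles, ``Spectral radii of sparse random matrices,'' arXiv:1704.02945, 2017.

\bibitem{LKC} J.~Lee, D.~Kim, and H.~W. Chung, ``Robust hypergraph clustering via convex relaxation of truncated MLE,'' arXiv:2003.10038, 2020.

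\bibitem{MPT} S.~S. Mukherjee, D.~Pal, and H.~Talukdar, ``Spectra of adjacency and Laplacian matrices of Erd\H{o}s--R\'enyi hypergraphs,'' arXiv:2409.03756, 2024.

\bibitem{BBvH} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel, ``Matrix concentration inequalities and free probability,'' \emph{Invent. Math.}, vol.~234, 2023.

\bibitem{BCSvH} A.~S. Bandeira, G.~Cipolloni, D.~Schr\"oder, and R.~van Handel, ``Matrix concentration inequalities and free probability II. Two-sided bounds and applications,'' arXiv:2406.11453, 2024.

\bibitem{BrvH} T.~Brailovskaya and R.~van Handel, ``Universality and sharp matrix concentration inequalities,'' \emph{Geom. Funct. Anal.}, vol.~34, 2024.

\bibitem{Lehner} F.~Lehner, ``Computing norms of free operators with matrix coefficients,'' \emph{Amer. J. Math.}, vol.~121, 1999.

\bibitem{BDM} M.~Banna, I.-M. Dabo, and F.~Merlev\`ede, ``Spectral universality for matrices with non-linear correlated entries,'' arXiv:2609.39793, 2026.

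\bibitem{Fock} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang, ``Matrix concentration and equivalent operators on Fock spaces,'' arXiv:2610.01982, 2026.

\bibitem{Razborov} A.~A. Razborov, ``Lower bounds on the size of bounded depth circuits over a complete basis with logical addition,'' \emph{Math. Notes}, vol.~41, 1987.

\bibitem{Seginer} Y.~Seginer, ``The expected norm of random matrices,'' \emph{Combin. Probab. Comput.}, vol.~9, 2000.

\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{YWS} Y.~Yu, T.~Wang, and R.~J. Samworth, ``A useful variant of the Davis--Kahan theorem for statisticians,'' \emph{Biometrika}, vol.~102, 2015.

\end{thebibliography}

\end{document}
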